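\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cf}{\mathcal{C}_f}

\title{Ultimate Bounds for Data-Driven Min-Max MPC:\\ Frozen and Re-Optimized Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data-driven min-max model predictive control (MPC) scheme of Xie, Berberich and Allg\"ower recomputes a state-feedback gain from a semidefinite program (SDP) and freezes this gain near the origin.
For noise of unit radius, its analysis gives the a priori ultimate bound $g^2$ on the state, where $g^2$ is the design constant of the SDP divided by the smallest eigenvalue of the state weight.
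In this paper, we determine how far this bound can be improved.
For plants with $n$ states, the worst-case ultimate bound of the scheme equals $g\min\{\nu,\sqrt{\nu\ln(eg/\nu)}\}$ with $\nu=\min\{n,g\}$, up to absolute constants.
Further, we show that this improvement is lost if the gain is never frozen.
For every $g\geq100$, we construct a plant with three states, noisy data and cost weights such that every gain admitted by the SDP has ultimate bound at most $6g$.
Yet solving the SDP to high accuracy at every step, with inactive constraints, produces recurring peaks of size $g^{3/2}/50$.
With inactive constraints, this order is the largest possible.
\end{abstract}

\section{Introduction}\label{sec:1}

Noisy measurements determine a linear time-invariant (LTI) system only up to a set of consistent models.
Controllers that work for this whole set can be computed from the data by linear matrix inequalities (LMIs), under energy bounds \cite{vanwaarde} as well as instantaneous bounds on the noise \cite{bisoffi,berberich}.
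Xie, Berberich and Allg\"ower \cite{xie} combine this approach with the min-max model predictive control (MPC) method of \cite{kothare}.
Their controller solves a semidefinite program (SDP) at the measured state and applies the resulting state-feedback gain.
Once the optimal value falls below a threshold, the last gain is kept forever, in the spirit of dual-mode MPC \cite{michalska}.
The framework has since been carried over to time-varying \cite{xieltv} and nonlinear systems \cite{wei}.

Robustness against online noise enters the SDP of \cite{xie} through one design constant $c$.
Let $Q$ be the state weight, let $\epsilon$ be the Euclidean radius of the noise set, and put $g=\sqrt{c/\lambda_{\min}(Q)}$.
By \cite[Theorems 2 and 3]{xie}, the state approaches a robust positive invariant (RPI) ellipsoid whose radius is at most $\epsilon g^2$.
This leaves two questions.
The first is how large the state can really be in the long run.
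The second is whether the gain needs to be frozen.
Recomputing the gain does not worsen the cost bound as long as the old solution is feasible, and it is reported to outperform a static gain \cite[Remark~7]{xie}.
One might therefore regard the switch as a device of the proof.

In this work, we answer both questions in the worst case.
Define
\begin{equation}\label{phi}
\phi(n,g):=g\min\Big\{\nu,\sqrt{\nu\ln(eg/\nu)}\Big\},\qquad \nu:=\min\{n,g\}.
\end{equation}
Under the hypotheses of \cite{xie}, the scheme and its adaptive version have ultimate bound at most $3\epsilon\phi(n,g)$ for plants with $n$ states (Theorem~\ref{thm:upper}).
For every $n$ and $g$, there is a weakly actuated plant on which no input within the input constraint does better, up to an absolute constant (Theorem~\ref{thm:lower}).
In particular, the true growth is linear in $g$ for fixed $n$.
Our main example (Theorem~\ref{thm:burst}) shows that this is a consequence of freezing.
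It has three states, one input, a small input weight and inactive constraints.
Every gain admitted by the SDP has ultimate bound at most $6\epsilon g$, whereas accurate re-optimization at every step turns a train of rectangular noise pulses into peaks of size $\epsilon g^{3/2}/50$.
Thus, always using the best gain can be worse, by a factor of order $\sqrt g$, than keeping any one feasible gain.

We note that several ingredients have a history.
Boyd and Doyle \cite{boyddoyle} bound the peak gain of a system of order $n$ by $2n+1$ times its $H_\infty$ norm, and we use their Hankel operator argument for the first branch of \eqref{phi}.
Lemma~\ref{lem:decay}, which gives the dimension-free upper estimate of order $g^{3/2}$, is a storage-function form of the exponential weighting behind the Gearhart--Pr\"uss theorem, cf.\ \cite[Lemma~1.2]{helffer}.
It serves only as a tool.
A related sharp inequality compares the Wiener norm of a rational function with its $H_2$ norm in terms of degree and pole radius \cite{auxemery}, whereas the SDP controls the $H_\infty$ norm of the whole resolvent.
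RPI sets for a given data set are computed in \cite{wang}, while we ask for the worst case over all data sets.
It is well known that switching between stabilizing controllers can be harmful \cite{hespanha} and that nonlinear MPC can lack robustness \cite{grimm}.
In our example, the plant is LTI, the closed loop is robustly stable, and the switching is chosen by the optimizer itself.
To the best of our knowledge, the two-sided law \eqref{phi} and the separation between frozen and re-optimized gains are new.

Section~\ref{sec:2} recalls the setting and the SDP.
Section~\ref{sec:3} treats the dual-mode scheme, and Section~\ref{sec:4} treats the scheme without the switch.
Section~\ref{sec:5} closes with open questions.

\emph{Notation:}
The set $\mathbb{I}_{[a,b]}$ consists of the integers in $[a,b]$.
The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$.
The unit vectors are $e_i$, and $x_{t,i}$ is the $i$-th entry of $x_t$.
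An ultimate bound is a bound on $\limsup_{t\to\infty}\|x_t\|$.

\section{Preliminaries}\label{sec:2}

Sections~\ref{sec:2.1} and~\ref{sec:2.2} state what we need from \cite{xie}.
Section~\ref{sec:2.3} contains two tools.

\subsection{Problem Setup}\label{sec:2.1}

The plant is
\begin{equation}\label{system}
x_{t+1}=A_sx_t+B_su_t+\omega_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
with unknown $A_s$ and $B_s$.

\begin{assumption}\label{ass:noise}
Every offline and online noise sample obeys $\|\omega\|_G\leq1$, where $G\succ0$ is given.
\end{assumption}

One trajectory $x_0^f,u_0^f,\ldots,u_{T_f-1}^f,x_{T_f}^f$ of \eqref{system} is recorded offline.
The models consistent with it form the set
\[
\Cf=\big\{(A,B):\|x_{i+1}^f-Ax_i^f-Bu_i^f\|_G\leq1\text{ for all }i\in\mathbb{I}_{[0,T_f-1]}\big\}.
\]
The stage cost is $\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$.
The constraints are $\|x_t\|_{S_x}\leq1$ and $\|u_t\|_{S_u}\leq1$, and the design constant satisfies $c>\lambda_{\min}(Q)$.
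We divide all signals by $\epsilon=\lambda_{\min}(G)^{-1/2}$, and we divide $Q,R,c$ by $\lambda_{\min}(Q)$.
Hence, without loss of generality,
\[
\lambda_{\min}(G)=\lambda_{\min}(Q)=1,\qquad c=g^2,\qquad g>1.
\]
In the original units, all bounds on $\|x_t\|$ below are multiplied by $\epsilon$.

\subsection{Data-driven Min-Max MPC}\label{sec:2.2}

We write the SDP of \cite{xie} in terms of the Lyapunov matrix and the gain.

\begin{definition}\label{def:cert}
A pair $(P,F)$ is a \emph{certificate} if $Z:=P-Q-F^\top RF\succ0$ and there are $\tau_i\geq0$ such that the quadratic form
\begin{equation}\label{form}
\|\zeta+F^\top\theta\|_{Z^{-1}}^2-\xi^\top\Big(P^{-1}-\frac1cI\Big)\xi
+\sum_{i=0}^{T_f-1}\tau_i\Big(\|\xi\|_{G^{-1}}^2-\big(\xi^\top x_{i+1}^f-\zeta^\top x_i^f-\theta^\top u_i^f\big)^2\Big)
\end{equation}
is negative definite in $(\xi,\zeta,\theta)\in\R^n\times\R^n\times\R^m$.
\end{definition}

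Substitute $H=\gamma P^{-1}$ and $L=FH$ in \cite[(8)]{xie} and divide by $\gamma$.
This shows that Definition~\ref{def:cert} is equivalent to the LMIs \cite[(7c)--(7d)]{xie}.
The SDP \cite[(7)]{xie} at the state $x$ therefore reads
\begin{subequations}\label{sdp}
\begin{align}
V(x):=\inf_{\gamma>0,P,F}\ \gamma\quad\text{s.t.}\quad&(P,F)\text{ is a certificate},\quad\|x\|_P^2\leq\gamma,\label{sdp:a}\\
&\gamma F^\top S_uF\preceq P,\quad\gamma S_x\preceq P.\label{sdp:b}
\end{align}
\end{subequations}
Put $W_P(x):=\|x\|_P^2-\|x\|^2$.
By \cite[(17)--(18)]{xie}, every certificate satisfies $I\prec P\prec g^2I$ and
\begin{equation}\label{diss}
\|(A+BF)x+v\|_P^2\leq W_P(x)+g^2\|v\|^2\qquad\text{for all }x,v\in\R^n,\ (A,B)\in\Cf.
\end{equation}

The infimum in \eqref{sdp} need not be attained, because the LMI is strict.
We fix a tolerance $\eta\in(0,\frac1{4g}]$.
To \emph{solve} \eqref{sdp} at $x_t$ means to select any feasible $(\gamma_t,P_t,F_t)$ with $\|x_t\|_{P_t}^2\leq(1+\eta)V(x_t)$.
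We compare two schemes.
\begin{itemize}
\item The \emph{dual-mode scheme} \cite[Algorithm~1]{xie} solves \eqref{sdp} and applies $u_t=F_tx_t$ until the first time $t\geq1$ with $V(x_t)\leq g^4$. From then on, it uses the gain $F_{t-1}$.
\item The \emph{re-optimized scheme} solves \eqref{sdp} and applies $u_t=F_tx_t$ at every time.
\end{itemize}
The \emph{adaptive} version of either scheme appends the online samples to the data, as in \cite[Algorithm~2]{xie}.
A certificate remains one when samples are appended, since the new multipliers may be zero.

\subsection{Auxiliary Results}\label{sec:2.3}

\begin{lemma}\label{lem:decay}
\begin{enumerate}[i)]
\item Let $(P,F)$ be a certificate, $(A,B)\in\Cf$ and $x^+=(A+BF)x+\omega$ with $x,\omega\in\R^n$. Then
\begin{equation}\label{decay}
W_P(x^+)\leq\big(1-\tfrac1{2g}\big)^2\big(W_P(x)+\tfrac43g^2\|\omega\|^2\big).
\end{equation}
\item Let $u_t=F_tx_t$ in \eqref{system}, where the $(P_t,F_t)$ are certificates with $\|x_{t+1}\|_{P_{t+1}}^2\leq(1+\eta)\|x_{t+1}\|_{P_t}^2$. Then $E_t:=W_{P_t}(x_t)$ satisfies
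\begin{equation}\label{decay2}
E_{t+1}\leq\big(1-\tfrac1{2g}\big)\big(E_t+\tfrac43g^2\|\omega_t\|^2\big).
\end{equation}
Under Assumption~\ref{ass:noise}, the upper limits of $E_t$, $\|x_{t+1}\|_{P_t}^2$ and $\|x_t\|^2$ are at most $\frac83g^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\frac1{2g}$ and $y=x^+/(1-s)$, so that $y=(A+BF)x+\omega+sy$.
Inequality \eqref{diss} with $v=\omega+sy$ gives
\[
\|y\|_P^2\leq W_P(x)+g^2\|\omega+sy\|^2\leq W_P(x)+\tfrac43g^2\|\omega\|^2+4g^2s^2\|y\|^2.
\]
Since $4g^2s^2=1$, this is \eqref{decay}.
In ii), we have $E_{t+1}\leq W_{P_t}(x_{t+1})+\eta\|x_{t+1}\|_{P_t}^2$.
Now \eqref{decay2} follows from \eqref{diss}, \eqref{decay} and $(1-s)^2+\eta\leq1-s$.
Hence $\limsup E_t\leq\frac43g^2(2g-1)$, and \eqref{diss} gives the remaining bounds.
\end{proof}

To construct certificates, we use Finsler's lemma \cite{boydlmi} in the following form.
Let $q_0,q_1,q_2$ be quadratic forms, let $q_1$ be positive semidefinite, and let $q_0$ be negative definite on the kernel of $q_1$.
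Then
\begin{equation}\label{finsler}
q_0-Kq_1+K^{-1}q_2\quad\text{is negative definite for all sufficiently large }K.
\end{equation}

\section{Min-Max MPC with a Frozen Gain}\label{sec:3}

In this section, we show that \eqref{phi} is the worst-case order of the ultimate bound of the dual-mode scheme.
For a Schur matrix $M$, let
\[
\mu(M):=\max_{\|\xi\|=1}\sum_{k=0}^\infty\|(M^k)^\top\xi\|.
\]
Every solution of $x_{t+1}=Mx_t+\omega_t$ with $\|\omega_t\|\leq1$ satisfies $\|x_t-M^tx_0\|\leq\mu(M)$.

\subsection{Closed-loop Guarantees}\label{sec:3.1}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:noise} holds.
\begin{enumerate}[i)]
\item For every certificate $(P,F)$ and every $(A,B)\in\Cf$, the matrix $M=A+BF$ is Schur and
\[
\mu(M)\leq\min\{2ng,\,3\phi(n,g)\}.
\]
\item If \eqref{sdp} is feasible at $x_0$ and $V(x_0)\geq g^4$, then the dual-mode scheme and its adaptive version satisfy $\limsup_{t\to\infty}\|x_t\|\leq3\phi(n,g)$. If moreover $g>\frac83$, the gain is frozen after finitely many steps.
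\end{enumerate}
\end{theorem}

\begin{proof}
Part I derives three estimates on the impulse response.
Part II combines them to prove i), and Part III proves ii).

\textbf{Part I:}
By \eqref{decay} with $\omega=0$, the matrix $M$ is Schur.
Fix a unit vector $\xi$ and let $h_k=(M^k)^\top\xi$.
A finitely supported sequence $v_0,v_1,\ldots$, applied as noise in reverse order, steers the origin to $x=\sum_kM^kv_k$.
We use \eqref{diss} for the last step and \eqref{decay} for the earlier steps.
Since $(1-\frac1{2g})^2\leq e^{-1/g}$, this gives
\[
\Big(\sum_kh_k^\top v_k\Big)^2\leq\|x\|^2\leq\tfrac43g^2\sum_ke^{-k/g}\|v_k\|^2.
\]
Taking $v_k=e^{k/g}h_k$ on longer and longer initial segments, we obtain
\begin{equation}\label{est1}
\sum_{k=0}^\infty e^{k/g}\|h_k\|^2\leq\tfrac43g^2.
\end{equation}

Next, consider the Hankel operator $\mathcal H$ with blocks $h_{i+j}^\top$, $i,j\geq0$.
It maps $(v_j)_j$ to $(\xi^\top M^ix)_i$, so its rank is at most $n$.
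Summing \eqref{diss} gives $\sum_i\|M^ix\|^2\leq\|x\|_P^2\leq g^2\sum_j\|v_j\|^2$, so its norm is at most $g$.
Its squared Hilbert--Schmidt norm therefore satisfies
\begin{equation}\label{est2}
\sum_{k=0}^\infty(k+1)\|h_k\|^2\leq ng^2.
\end{equation}
Its nuclear norm is at most $ng$.
The nuclear norm dominates the sum of the norms of the blocks at the positions $(i,i)$, and also that of the blocks at the positions $(i,i+1)$.
As in \cite{boyddoyle}, it follows that
\begin{equation}\label{est3}
\sum_{k=0}^\infty\|h_k\|\leq2ng.
\end{equation}

\textbf{Part II:}
Note that $\sum_{k\geq0}e^{-k/g}\leq g+1$.
If $n\geq g$, then $\phi(n,g)=g^{3/2}$, and \eqref{est1} and the Cauchy--Schwarz inequality give $(\sum_k\|h_k\|)^2\leq\frac83g^3$.

If $n<g$, let $\ell=\ln(eg/n)\geq1$ and $w_k=k+1+ne^{k/g}$.
By \eqref{est1} and \eqref{est2}, we have $\sum_kw_k\|h_k\|^2\leq\frac73ng^2$.
Splitting the following sum at $k_0=\lceil g\ln(g/n)\rceil\leq g\ell$, we find
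\[
\sum_{k=0}^\infty\frac1{w_k}\leq\ln\Big(1+\frac{k_0}n\Big)+\frac{g+1}ne^{-k_0/g}\leq\ln\frac gn+\ln(1+\ell)+2\leq3\ell.
\]
The Cauchy--Schwarz inequality gives $(\sum_k\|h_k\|)^2\leq7g^2n\ell$.
Together with \eqref{est3}, this proves i).

\textbf{Part III:}
Before the switch, we have $\gamma_t\geq V(x_t)\geq g^4$.
As in \cite{xie}, inequality \eqref{diss} and $P_t\prec g^2I$ give
\[
\|x_{t+1}\|_{P_t}^2\leq(1-g^{-2})\gamma_t+g^2\leq\gamma_t.
\]
Decreasing $\gamma$ preserves \eqref{sdp:b}.
Hence \eqref{sdp} is feasible at $x_{t+1}$, and $V(x_{t+1})\leq\|x_{t+1}\|_{P_t}^2$.
If the switch occurs, the claim follows from i).
Otherwise, Lemma~\ref{lem:decay}~ii) applies and yields $g^4\leq\limsup\|x_{t+1}\|_{P_t}^2\leq\frac83g^3$.
Then $g\leq\frac83$, and $\limsup\|x_t\|\leq\frac83g\leq3\phi(n,g)$.
\end{proof}

\begin{remark}
The hypotheses of ii) are those of \cite[Theorems 2 and 3]{xie}.
The suspension example in \cite[Section~5.1]{xie} has $n=4$, $\epsilon=10^{-4}$ and, for $c=5\times10^5$, $g^2=5000$.
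There, the a priori radius drops from $\epsilon g^2=0.5$ to $2ng\epsilon<0.057$.
\end{remark}

\subsection{A Matching Lower Bound}\label{sec:3.2}

\begin{theorem}\label{thm:lower}
Let $n\geq1$, $g>1$, $m=1$, $Q=G=I$, $R>0$, $S_u=1$ and $S_x=g^{-6}I$.
There exist a controllable plant, offline data, a state $x_0$ and a periodic noise sequence such that
\begin{enumerate}[i)]
\item Assumption~\ref{ass:noise} holds, problem \eqref{sdp} is feasible at $x_0$, and $V(x_0)\geq g^4$;
\item every input sequence with $|u_t|\leq1$ gives $\limsup_{t\to\infty}\|x_t\|\geq2^{-15}\phi(n,g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a bank of damped oscillators on $J$ time scales.
Different scales occupy different frequency bands, which keeps the resolvent small.
They also respond on different time intervals, so their contributions to $\mu$ add up.
Parts I and II verify these two properties.
Part III selects the parameters, and Part IV constructs the data.

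\textbf{Part I:}
Let $J,d\geq1$ be integers and $\kappa\geq d\,4^J$.
For $j\in\mathbb{I}_{[1,J]}$ and $l\in\mathbb{I}_{[0,d-1]}$, put
\[
b_j=4^{-j},\qquad a_j=b_j/d,\qquad\vartheta_{jl}=(4d+l)a_j\in[4b_j,5b_j),\qquad\lambda_{jl}=(1-a_j)e^{\mathrm i\vartheta_{jl}}.
\]
Let $M$ be the complex matrix of the system with states $\sigma_{jl},\chi_j,y$ given by
\[
\sigma_{jl}^+=\lambda_{jl}\sigma_{jl},\qquad\chi_j^+=(1-b_j)\chi_j+b_js_j,\qquad y^+=\sum_j(s_j-\chi_j),\qquad s_j:=\kappa a_j\sum_l\sigma_{jl}.
\]
It is triangular and Schur, and its size is $J(d+1)+1\leq3Jd$.
We claim that
\begin{equation}\label{resolvent}
\|(zI-M)^{-1}\|<16\kappa\qquad\text{for all }z=e^{\mathrm i\varphi},\ |\varphi|\leq\pi.
\end{equation}

Let $\Delta_{jl}\in[0,\pi]$ be the arc distance between $z$ and $e^{\mathrm i\vartheta_{jl}}$.
Since $a_j\leq\frac14$,
\begin{equation}\label{dist}
|z-\lambda_{jl}|^2=a_j^2+4(1-a_j)\sin^2(\Delta_{jl}/2)\geq a_j^2+\Delta_{jl}^2/4.
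\end{equation}
For fixed $j$ and each integer $k\geq0$, at most two indices $l$ have $\Delta_{jl}\in[ka_j,(k+1)a_j)$.
Thus,
\[
\Sigma_j:=\sum_l\frac{a_j^2}{|z-\lambda_{jl}|^2}\leq2\sum_{k=0}^\infty\frac1{1+k^2/4}\leq2(1+\pi)<9.
\]
The diagonal part of $(zI-M)^{-1}$ has norm at most $\kappa$.
The other nonzero entries form three blocks, at the positions $(\chi_j,\sigma_{jl})$, $(y,\chi_j)$ and $(y,\sigma_{jl})$.
These entries are, respectively,
\begin{equation}\label{blocks}
\frac{b_j}{z-1+b_j}\cdot\frac{\kappa a_j}{z-\lambda_{jl}},\qquad\frac{-1}{z(z-1+b_j)},\qquad\frac{z-1}{z(z-1+b_j)}\cdot\frac{\kappa a_j}{z-\lambda_{jl}}.
\end{equation}
We have $|z-1+b_j|\geq b_j$.
The rows of the first block have disjoint supports, so its norm is less than $3\kappa$.
The second block has norm at most $(\sum_j16^j)^{1/2}\leq2\kappa$.

For the third block, put $t_j=|\varphi|/b_j$, a geometric sequence with ratio $4$.
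Since $|z-1|/|z-1+b_j|\leq\min\{t_j,2\}$, its squared norm is at most $\kappa^2\sum_j\min\{t_j,2\}^2\Sigma_j$.
The indices with $t_j<1$ contribute at most $9\cdot\frac{16}{15}$ to this sum.
At most two indices have $1\leq t_j<10$, and they contribute at most $72$.
If $t_j\geq10$, then $\Delta_{jl}\geq|\varphi|/2$, so \eqref{dist} gives $\Sigma_j\leq16/t_j^2$.
These indices contribute at most $0.64\cdot\frac{16}{15}$.
The third block therefore has norm less than $10\kappa$, which proves \eqref{resolvent}.

\textbf{Part II:}
By partial fractions in \eqref{blocks}, the $(y,\sigma_{jl})$ entry of $M^{k+1}$, $k\geq0$, is
\[
\kappa a_j\,\frac{(1-\lambda_{jl})\lambda_{jl}^k-b_j(1-b_j)^k}{(1-\lambda_{jl})-b_j}.
\]
Inequality \eqref{dist} with $z=1$ gives $|1-\lambda_{jl}|\geq2b_j$.
Moreover, $1-b_j\leq1-a_j=|\lambda_{jl}|$.
Hence the entry has modulus at least $\frac13\kappa a_j(1-a_j)^k$.
For every $j$, row $y$ of $M^{k+1}$ thus has norm at least $\frac13\kappa\sqrt d\,a_j(1-a_j)^k$.
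We use the index $j$ on the range $d\,4^{j-1}\leq k<d\,4^j$, where
\[
\sum_ka_j(1-a_j)^k=(1-a_j)^{d4^{j-1}}-(1-a_j)^{d4^j}\geq\tfrac34-\tfrac1e>\tfrac38.
\]
These $J$ ranges are disjoint.

Now regard $M$ as a real matrix of twice the size.
Its transpose corresponds to the adjoint of $M$, and over $\mathbb C$ it is unitarily equivalent to $\diag(M,\overline M)$.
We obtain a real Schur matrix of size at most $6Jd$ which satisfies \eqref{resolvent} and
\begin{equation}\label{mu}
\mu(M)\geq\kappa J\sqrt d/8.
\end{equation}

\textbf{Part III:}
We show that there is a Schur matrix $A_s\in\R^{n\times n}$ with
\begin{equation}\label{target}
\max_{|z|=1}\|(zI-A_s)^{-1}\|<g,\qquad\mu(A_s)>2^{-15}\phi(n,g).
\end{equation}
Let $\ell=\ln(eg/\nu)$ and $\Lambda=\min\{\nu,\ell\}$, so that $\phi(n,g)=g\sqrt{\nu\Lambda}$.
If $\nu<64$, then $\phi(n,g)<64g$.
In this case, take $A_s=(1-1/g')I$ with $\max\{1,g/2\}<g'<g$, for which both quantities on the left in \eqref{target} equal $g'$.

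If $\nu\geq64$, choose
\[
n_0=\lfloor\nu/64\rfloor,\qquad J=\min\{n_0,\,1+\lfloor\log_4(g/\nu)\rfloor\},\qquad d=\lfloor n_0/J\rfloor,\qquad\kappa=g/16.
\]
Then $d\,4^J\leq\frac\nu{64}\cdot\frac{4g}\nu=\kappa$ and $6Jd\leq n$.
Further, $n_0\geq\nu/128$, $Jd\geq n_0/2$ and $J\geq\min\{\nu/128,\ell/3\}\geq\Lambda/128$.
Thus, $J^2d\geq2^{-15}\nu\Lambda$, and \eqref{mu} gives $\mu(M)\geq2^{-14.5}\phi(n,g)$.
Padding $M$ with zeros to size $n$ yields \eqref{target}.

\textbf{Part IV:}
The conditions \eqref{target} are open, so we may assume that $A_s$ has distinct eigenvalues.
Then $(A_s,B_s)$ is controllable for some $B_s\in\R^n$ of arbitrarily small norm.
Let $\xi$ attain $\mu(A_s)$, let $h_k=(A_s^k)^\top\xi$, and choose an integer $N$ and $B_s$ such that
\begin{equation}\label{margin}
\sum_{k<N}\|h_k\|-\sum_{k\geq N}\|h_k\|-\|B_s\|\mu(A_s)>2^{-15}\phi(n,g).
\end{equation}
Take the $N$-periodic sequence of unit vectors with $h_k^\top\omega_{N-1-k}=\|h_k\|$ for $k\in\mathbb{I}_{[0,N-1]}$.
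For every $x_0$ and every input with $|u_t|\leq1$, the lower limit of $\xi^\top x_{jN}$ as $j\to\infty$ is at least the left side of \eqref{margin}.
This proves ii).

By \eqref{target} and the strict bounded real lemma \cite{gahinet}, some $P\succ0$ satisfies $[A_s\ \ I]^\top P[A_s\ \ I]\prec\diag(P-I,cI)$.
By Schur complements, this means
\begin{equation}\label{brl}
P\succ I,\qquad A_s(P-I)^{-1}A_s^\top\prec P^{-1}-\tfrac1cI.
\end{equation}
Controllability provides a noise-free trajectory whose state-input pairs span $\R^{n+1}$ \cite[Corollary~2]{willems}.
Let the offline data be $K$ times this trajectory, and take $F=0$ and $\tau_i=1/K$.
Then \eqref{form} has the structure \eqref{finsler}, where the kernel of $q_1$ is $\{\zeta=A_s^\top\xi,\ \theta=B_s^\top\xi\}$.
On this kernel, $q_0$ is negative definite by \eqref{brl}.
Hence $(P,0)$ is a certificate for large $K$.
Finally, let $\|x_0\|=g^2$.
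The value $\gamma=\|x_0\|_P^2\leq g^6$ is feasible in \eqref{sdp}, and $V(x_0)\geq\|x_0\|^2=g^4$.
This proves i).
\end{proof}

\begin{remark}
For large $g$, Theorems~\ref{thm:upper} and~\ref{thm:lower} exhibit three regimes.
The worst case has order $ng$ for $n\leq\ln g$, order $g\sqrt{n\ln(eg/n)}$ for $\ln g\leq n\leq g$, and order $g^{3/2}$ for $n\geq g$.
A frozen gain thus needs a number of states proportional to $g$ in order to reach the order $g^{3/2}$.
The actuator in Theorem~\ref{thm:lower} is deliberately weak.
The theorem limits what feasibility of the SDP can guarantee, and it does not describe a typical plant.
\end{remark}

\section{Min-Max MPC with a Re-Optimized Gain}\label{sec:4}

We now remove the switch and show that three states suffice to reach the order $g^{3/2}$.
Throughout this section, the constraints \eqref{sdp:b} are omitted; see Remark~\ref{rem:constraints}.
Then $V(x)$ is the infimum of $\|x\|_P^2$ over all certificates.
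In particular, $V(x_{t+1})\leq\|x_{t+1}\|_{P_t}^2$, so Lemma~\ref{lem:decay}~ii) applies.
Whenever a certificate exists, the re-optimized scheme therefore satisfies
\begin{equation}\label{rhupper}
\limsup_{t\to\infty}\|x_t\|\leq2g^{3/2}.
\end{equation}

\subsection{Plant and Data}\label{sec:4.1}

Let $g\geq100$, $Q=G=I_3$ and $R=g^{-15}$.
Define $\psi(s)=(s-1)(\frac1s-\frac1c)$ and
\[
p=\frac g2,\qquad a=\sqrt{\psi(p)},\qquad\delta=g^{-14},\qquad b=1+\delta,\qquad r=ab,\qquad\kappa=\frac{\sqrt g}4.
\]
The function $\psi$ is strictly increasing on $[1,g]$, and $\psi(p)=1-\frac5{2g}+\frac1{g^2}$.
It follows that
\begin{equation}\label{numbers}
1-\frac2g\leq a<r\leq1-\frac1g,\qquad\psi'(s)=\frac1{s^2}-\frac1{g^2}\geq\frac{2.8}{g^2}\quad\text{for }s\in[p,p+1].
\end{equation}
The plant is the controllable system
\begin{equation}\label{plant}
A_s=\begin{bmatrix}r&0&0\\0&0&0\\0&\kappa&0\end{bmatrix},\qquad B_s=\begin{bmatrix}b\\1\\0\end{bmatrix}.
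\end{equation}

The offline experiment starts at $x_0^f=K(e_1+e_2)$, with $K$ large.
Input and noise are zero until the first time $i\geq3$ with $\|A_sx_i^f\|\leq1$.
At that time, the input is zero and the noise is $-A_sx_i^f$, so the next state is the origin.
In the last step, the input is $1$ and the noise is $-e_2$, so the final state is $be_1$.
Only this last sample has a nonzero input.
Consequently,
\begin{equation}\label{ball}
(A_s,\,be_1+d)\in\Cf\qquad\text{for all }d\in\R^3\text{ with }\|d\|\leq1.
\end{equation}

The idea is as follows.
The data show that the input acts on the first state, but only with the margin $\delta$.
They also allow the input to disturb the third state.
When the second state is far from zero, the third state is about to be nonzero, and this risk outweighs the margin.
The optimizer then leaves the input unused, and noise accumulates in the slow first state.
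When the second state vanishes, the risk is of second order, and the optimizer uses a large input.
The true plant passes this input to the second state and then amplifies it by $\kappa$.

\subsection{Solutions of the SDP}\label{sec:4.2}

The next lemma establishes these two regimes for every sufficiently accurate solution.

\begin{lemma}\label{lem:regimes}
For all sufficiently large $K$, certificates exist and the following holds.
Let $\eta\leq g^{-15}$, let $y=(y_1,y_2,y_3)$ satisfy $|y_3|\leq\kappa$, and let $(P,F)$ be a certificate with $\|y\|_P^2\leq(1+\eta)V(y)$.
\begin{enumerate}[i)]
\item If $|y_1|\leq g$ and $\frac14\leq|y_2|\leq1$, then $|Fy|\leq\sqrt\delta$.
\item If $|y_1|\geq g/5$ and $|y_2|\leq\sqrt\delta$, then $|Fy|\geq a|y_1|/2$.
\end{enumerate}
The same is true after further samples are appended to the data, provided that \eqref{ball} still holds.
\end{lemma}

\begin{proof}
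Part I bounds $V$ from above by two explicit certificates.
Part II bounds every certificate from below.
Parts III and IV compare these bounds to prove i) and ii).
We abbreviate
\[
\alpha=\Big(\frac1p-\frac1c\Big)^{-1}\leq g,\qquad\beta=\Big(1-\frac1c\Big)^{-1}\in[1,2],\qquad D=\diag(p,\,1+\beta\kappa^2,\,1),
\]
and note that $\alpha a^2=p-1$.

\textbf{Part I:}
Consider a matrix $\diag(p_1,p_2,p_3)\succ I$ and a gain $-fe_1^\top$.
Give the first three samples the multiplier $1/K$, the last offline sample a multiplier $\tau>0$, and all other samples the multiplier zero.
The vectors $A_s^i(e_1+e_2)$, $i\in\mathbb{I}_{[0,2]}$, span $\R^3$.
Hence \eqref{form} has the structure \eqref{finsler}, and the kernel of $q_1$ is $\{\zeta=A_s^\top\xi\}$.
On this kernel,
\[
q_0=\frac{(r\xi_1-f\theta)^2}{p_1-1-Rf^2}+\frac{\kappa^2\xi_3^2}{p_2-1}-\sum_{i=1}^3\Big(\frac1{p_i}-\frac1c-\tau\Big)\xi_i^2-\tau(b\xi_1-\theta)^2.
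\]
Write $r\xi_1-f\theta=(r-bf)\xi_1+f(b\xi_1-\theta)$ and apply the Cauchy--Schwarz inequality.
We see that the pair is a certificate for all large $K$ if
\begin{subequations}\label{cond}
\begin{gather}
\tau+\frac1c<\min\Big\{\frac1{p_1},\frac1{p_2}\Big\},\label{cond:a}\\
\kappa^2<(p_2-1)\Big(\frac1{p_3}-\frac1c-\tau\Big),\label{cond:b}\\
\frac{(r-bf)^2}{1/p_1-1/c-\tau}+\frac{f^2}\tau<p_1-1-Rf^2.\label{cond:c}
\end{gather}
\end{subequations}

First, take $f=0$ and $\diag(p_1,p_2,p_3)=D+\delta\diag(g^2,g,1)$.
Then $p_1,p_2<c$, and
\[
(p_2-1)\Big(\frac1{p_3}-\frac1c\Big)\geq(\beta\kappa^2+g\delta)\Big(\frac1\beta-\delta\Big)>\kappa^2,
\]
because $\beta\kappa^2\leq g/8$ and $1/\beta-\delta>1/2$.
By \eqref{numbers}, we also have $\psi(p_1)\geq a^2+2.8\delta>r^2$.
Thus, \eqref{cond} holds for small $\tau>0$.

Second, take $f=a$ and $\diag(p_1,p_2,p_3)=(1+2R)\diag(p,p,1)$.
Then $r-bf=0$ and $p_1=p_2=p+gR$.
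We have $(p_2-1)(1/p_3-1/p_1)\geq(p-1)/2>\kappa^2$ and, by \eqref{numbers},
\[
(p_1-1-Ra^2)\Big(\frac1{p_1}-\frac1c\Big)\geq\psi(p_1)-\frac Rp\geq a^2+\frac{2.8R}g-\frac{2R}g>a^2.
\]
Thus, \eqref{cond} holds for $\tau$ slightly smaller than $1/p_1-1/c$.

For large $K$, both pairs are certificates, and for all $y\in\R^3$ we obtain
\begin{subequations}\label{upper}
\begin{align}
V(y)&\leq(1+2g\delta)\|y\|_D^2,\label{upper:a}\\
V(y)&\leq(1+2R)(py_1^2+py_2^2+y_3^2).\label{upper:b}
\end{align}
\end{subequations}

\textbf{Part II:}
Let $(P,F)$ be any certificate, $y\in\R^3$ and $u=Fy$.
We use the scalar identity
\begin{equation}\label{scalar}
\max_{v\in\R}\big\{s(w+v)^2-cv^2\big\}=\frac{w^2}{1/s-1/c},\qquad0<s<c.
\end{equation}
Suppose first that $y_2=0$.
For one of the two models $B=(b\pm1)e_1$ in \eqref{ball}, we have $A_sy+Bu=we_1$ with
\[
|w|=|ry_1+bu|+|u|\geq r|y_1|/b=a|y_1|.
\]
Inequality \eqref{diss} with $v$ parallel to $e_1$, together with \eqref{scalar}, gives
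\[
\|y\|_P^2\geq\|y\|^2+\frac{a^2y_1^2}{1/P_{11}-1/c}.
\]
For $y=e_1$, this says $\psi(P_{11})\geq\psi(p)$, and hence $P_{11}\geq p$.
Inserting this bound, we get $\|y\|_P^2\geq py_1^2+y_3^2$ on the plane $\{y_2=0\}$.

Now let $y$ be arbitrary.
Choose $d$ in \eqref{ball} and $v$ in \eqref{diss} in this plane.
Then the successor state lies in the plane as well.
Maximizing over $d$ and $v$ and using \eqref{scalar}, we obtain
\begin{equation}\label{lower}
\|y\|_P^2\geq\|y\|^2+\max_{w_1^2+w_3^2\leq u^2}\Big\{\alpha(ry_1+bu+w_1)^2+\beta(\kappa y_2+w_3)^2\Big\}.
\end{equation}

\textbf{Part III:}
Let $y$ and $(P,F)$ be as in i), and put $\rho=(\rho_1,\rho_3)=(\alpha ry_1,\beta\kappa y_2)$.
In \eqref{lower}, bound the two squares from below by their tangents at $ry_1$ and $\kappa y_2$, and choose $(w_1,w_3)=|u|\rho/\|\rho\|$.
Since $1+\alpha r^2\geq p$, this gives
\[
\|y\|_P^2\geq\|y\|_D^2+2|u|\big(\|\rho\|-b|\rho_1|\big).
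\]
On the other hand, \eqref{upper:a} gives $\|y\|_P^2\leq(1+3g\delta)\|y\|_D^2$, and $\|y\|_D^2\leq g^3$.
Therefore,
\[
2|u|\big(\|\rho\|-b|\rho_1|\big)\leq3g^4\delta.
\]
We have $|\rho_1|\leq g^2$ and $\sqrt g/16\leq|\rho_3|\leq\sqrt g$, so
\[
\|\rho\|-b|\rho_1|=\frac{\rho_3^2}{\|\rho\|+|\rho_1|}-\delta|\rho_1|\geq\frac1{768g}-\delta g^2\geq\frac1{1000g}.
\]
It follows that $|u|\leq1500g^5\delta\leq g^7\delta=\sqrt\delta$.

\textbf{Part IV:}
Let $y$ and $(P,F)$ be as in ii).
Then $|y_1|\geq20$ and $|y_3|\leq|y_1|$.
Hence $py_2^2\leq p\delta y_1^2/400$ and $py_1^2+py_2^2+y_3^2\leq2py_1^2$.
Since $\eta,R\leq\delta/100$, we have $(1+\eta)(1+2R)\leq1+\delta/25$.
Thus, \eqref{upper:b} gives
\begin{equation}\label{contra}
\|y\|_P^2\leq py_1^2+y_3^2+\tfrac1{10}p\delta y_1^2.
\end{equation}
Suppose that $|u|<a|y_1|/2$.
Then $|ry_1+bu|+|u|\geq ab|y_1|-\delta|u|\geq a|y_1|(1+\delta/2)$.
Inequality \eqref{lower} with $w_3=0$ yields
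\[
\|y\|_P^2\geq y_1^2+y_3^2+\alpha a^2(1+\delta)y_1^2=py_1^2+y_3^2+(p-1)\delta y_1^2.
\]
This contradicts \eqref{contra}, because $p\geq50$.

Appended samples do not affect Part I, and Parts II--IV use the data only through \eqref{ball} and \eqref{upper}.
This proves the last claim.
\end{proof}

\subsection{Closed-loop Behavior}\label{sec:4.3}

Let $N=\lceil g\rceil$ and $N'=\lceil16g\ln g\rceil+1$.
We apply the pulse train with period $N+N'$ given by
\begin{equation}\label{pulse}
\omega_t=\tfrac12(e_1+e_2)\quad\text{for }t\in\mathbb{I}_{[0,N-1]},\qquad\omega_t=0\quad\text{for }t\in\mathbb{I}_{[N,N+N'-1]}.
\end{equation}
It satisfies Assumption~\ref{ass:noise} and does not depend on the state or on the solutions selected by the solver.

\begin{theorem}\label{thm:burst}
Let $g\geq100$ and $0<\eta\leq g^{-15}$.
Consider the plant, weights and data of Section~\ref{sec:4.1} with $K$ sufficiently large, and omit the constraints \eqref{sdp:b}.
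Then \eqref{sdp} is feasible at every state, and the following holds.
\begin{enumerate}[i)]
\item For every certificate $(P,F)$, every $x_0$ and every noise sequence satisfying Assumption~\ref{ass:noise}, the static feedback $u_t=Fx_t$ gives $\limsup_{t\to\infty}\|x_t\|\leq6g$. If $x_0=0$, then $\|x_t\|\leq6g$ for all $t$.
\item For every $x_0$, the re-optimized scheme with the noise \eqref{pulse} gives
\[
\limsup_{t\to\infty}\|x_t\|\geq g^{3/2}/50.
\]
\item For $x_0=0$ and the noise \eqref{pulse}, both the re-optimized scheme and its adaptive version give $\|x_{N+3}\|\geq g^{3/2}/50$.
\end{enumerate}
\end{theorem}

\begin{proof}
Feasibility follows from Lemma~\ref{lem:regimes}, and i) follows from Theorem~\ref{thm:upper}~i) with $n=3$.
Part I analyzes one pulse.
Parts II and III deduce ii) and iii).

\textbf{Part I:}
Suppose that $\|x_0\|\leq g^{-2}$.
By \eqref{diss}, we have $\|(A_s+B_sF_0)x_0\|\leq g\|x_0\|\leq0.01$.
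We claim that, for $t\in\mathbb{I}_{[1,N]}$,
\begin{equation}\label{induction}
0.49\sum_{j<t}r^j\leq x_{t,1}\leq0.51\sum_{j<t}r^j,\qquad0.49\leq x_{t,2}\leq0.51,\qquad|x_{t,3}|\leq\kappa.
\end{equation}
This holds for $t=1$.
If it holds at time $t$, then $|x_{t,1}|\leq g$ by \eqref{numbers}, and Lemma~\ref{lem:regimes}~i) gives $|u_t|\leq\sqrt\delta$.
In particular, $b|u_t|\leq0.01$.
For $t<N$, the dynamics \eqref{plant} then give \eqref{induction} at time $t+1$.

By \eqref{numbers}, we obtain $x_{N,1}\geq0.49\cdot\frac g2(1-e^{-2})\geq0.21g$.
Since $|u_N|\leq\sqrt\delta$ and $\omega_N=0$,
\[
x_{N+1,1}\geq0.98\cdot0.21g-0.01\geq g/5,\qquad|x_{N+1,2}|=|u_N|\leq\sqrt\delta,\qquad|x_{N+1,3}|\leq\kappa.
\]
Lemma~\ref{lem:regimes}~ii) now gives $|u_{N+1}|\geq0.098g$.
The noise is still zero at the times $N+1$ and $N+2$.
Hence $x_{N+2,2}=u_{N+1}$ and
\[
|x_{N+3,3}|=\kappa|u_{N+1}|\geq g^{3/2}/50.
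\]

\textbf{Part II:}
Let $x_0$ be arbitrary.
By Lemma~\ref{lem:decay}~ii), we have $E_t\leq3g^3$ for all large $t$.
Each period ends with $N'$ steps without noise.
By \eqref{decay2} and \eqref{diss}, the state at the start of every sufficiently late period therefore satisfies
\[
\|x\|^2\leq3g^3e^{-(N'-1)/(2g)}\leq3g^{-5}\leq g^{-4}.
\]
Part I applies to each of these periods, which proves ii).

\textbf{Part III:}
For the scheme without adaptation, iii) is contained in Part I.
For the adaptive version, note that $u_0=0$.
An online sample with $|u_t|\leq\sqrt\delta$ excludes none of the models $(A_s,B)$ in \eqref{ball}, because
\[
\|x_{t+1}-A_sx_t-Bu_t\|\leq\|\omega_t\|+\|B_s-B\|\,|u_t|\leq\tfrac1{\sqrt2}+2\sqrt\delta<1.
\]
Along the induction in Part I, inclusion \eqref{ball} thus remains valid up to time $N+1$.
Lemma~\ref{lem:regimes} applies at each of these times, and the argument is unchanged.
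\end{proof}

\begin{remark}
By \eqref{rhupper}, the order $g^{3/2}$ in Theorem~\ref{thm:burst} cannot be exceeded in any dimension when \eqref{sdp:b} is omitted.
The effect is caused by the uncertainty left in the data, since the optimal gain for exact data does not depend on the state \cite[Remark~7]{xie}.
It does not contradict the guarantees of \cite{xie}, and it concerns peaks and not the accumulated cost.
The example is ill-conditioned: the response to the test input barely exceeds the noise level, and $R$ and $\eta$ are polynomially small in $1/g$.
We have not optimized these exponents or the numerical constants.
\end{remark}

\begin{remark}\label{rem:constraints}
Every certificate satisfies $P\succ Q+F^\top RF$.
Hence \eqref{sdp:b} is redundant for all $\gamma\leq\bar\gamma$ if $\bar\gamma S_x\preceq Q$ and $\bar\gamma S_u\preceq R$.
By \eqref{decay2} and \eqref{diss}, the re-optimized scheme keeps $V(x_t)\leq\max\{g^2\|x_0\|^2,\frac83g^3\}+g^2$.
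For given $x_0$, the bound \eqref{rhupper} and Theorem~\ref{thm:burst}~ii)--iii) therefore also hold with \eqref{sdp:b} included, provided that the constraint sets are sufficiently large.
\end{remark}

\section{Conclusion}\label{sec:5}

We have determined the worst-case ultimate bound of dual-mode data-driven min-max MPC, up to absolute constants, for every state dimension and every design constant.
In fixed dimension it grows like $g$, as opposed to the a priori bound $g^2$ of \cite{xie}.
Without the switch and with inactive constraints, the worst case grows like $g^{3/2}$, and three states suffice to attain this order.
The switch therefore cannot be removed without a polynomial loss.
We do not know whether such a loss occurs with two states, or whether active constraints can make it larger.
For the adaptive re-optimized scheme, we have proved one large peak, and it remains open whether such peaks can recur while the scheme keeps learning.

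\end{document}
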